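# Shared Hessians disclose patient records: polynomial-time reconstruction up to the information-theoretic order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed methods account for covariate shift by asking clinical sites to transmit Hessian matrices, which are treated as privacy-preserving summaries. This paper determines, up to a constant factor, how large a site must be for these summaries to conceal its records. Consider $n$ patients with $p$ Gaussian covariates of unknown covariance, and $r+1$ Hessians evaluated at points that the receiver need not choose. If $n\le c\,rp$, a spectral algorithm recovers all but a small fraction of the records, up to sign, a common scale and a small relative error. It returns no spurious record and uses no auxiliary data. For fixed $r$ it runs in polynomial time, with an exponent independent of $r$. If $n\ge C\,rp$, no procedure of any complexity attains appreciable correlation with a typical record. The first result also decomposes random $r\times p\times p$ tensors up to rank of order $rp$, whereas earlier polynomial-time guarantees for boundedly many slices stop below $2p$. Its proof is a multiscale localization argument for a quadratic matrix pencil. In addition, the two Hessians of the DisC²o-HD protocol and one of its gradients reveal every treated record exactly when covariates are continuous and a site has at most $p$ treated patients.

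**Keywords:** Data Reconstruction; Distribution Shift; Federated Learning; High-dimensional Data; Tensor Decomposition

## 1. Introduction

Clinical research networks exchange summary statistics because they cannot exchange patient records. The surrogate likelihood of Jordan et al. (2019) needs only gradients, but it requires similar covariate distributions at all sites. Tong et al. (2025) remove this requirement for high-dimensional treatment effect estimation. Their method, DisC²o-HD, collects one Hessian per site for the propensity score model and another for the outcome model. They analyze its accuracy and describe it as protecting privacy, but do not analyze that protection.

There is a natural reason to expect protection: a Gram matrix determines continuous records only up to a rotation that mixes the patients. However, Hessians at different parameter values weight the same patients differently, and a rotation that preserves one need not preserve another. Hessians also accumulate when a network repeats its sample split or refits a model. This raises three questions. How many patients do $r$ Hessians expose? Can the records be computed efficiently? Is a sufficiently large site protected without appreciable added noise?

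Existing reconstruction results concern other settings. Dinur and Nissim (2003) recover a secret attribute from subset sums. Wang et al. (2009), Bresler et al. (2025) and Hanada et al. (2026) consider pairwise summaries of discrete records. Wang et al. (2023) use the gradient of a wide neural network, and Cairney-Leeming et al. (2026) study the reconstruction of one record under differential privacy.

The closest mathematical work is on tensor decomposition, since $r$ Hessians form an $r\times p\times p$ tensor with one rank-one term per patient. Jennrich's algorithm handles $n\le p$ (Harshman, 1970; Leurgans et al., 1993). Koiran (2024) reaches $4p/3$, and Kothari et al. (2024) reach $(2-\epsilon)p$. These algorithms are exact and apply to generic components. For random components, Ma et al. (2016) reach $p^{3/2}$ up to logarithms, but use $p$ slices. Fornasier et al. (2021) recover ridge directions from Hessians, but need at least as many Hessians as directions. To my knowledge, no earlier polynomial-time guarantee, exact or approximate, passes $2p$ with a bounded number of unstructured slices. A parameter count allows about $rp/2$.

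This paper makes three contributions.

- First, and mainly, a polynomial-time algorithm reconstructs records up to $n=c\,rp$ (Theorem 3). The receiver only reads messages, does not know the site's covariance, and tolerates errors in the Hessians.
- Second, the order $rp$ is optimal. Above $C\,rp$, typical records are protected against unlimited computation, even at precision far beyond floating point (Theorem 4).
- Third, DisC²o-HD itself discloses covariates and outcomes exactly in the regime $p>n$ (Corollary 2). This part is a direct application of Jennrich's method.

The notation is as follows. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|||A|||=\|A\|_F/\sqrt p$. Scalars stand for multiples of the identity when added to or compared with matrices. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$. Limits are taken as $p\to\infty$ with $r$ fixed.

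## 2. Methodology

### 2.1 Background: What a site transmits

Let $X_1,\dots,X_n\in\mathbb R^p$ be the covariates of the treated patients at one site. Up to known factors, the Hessians of both losses of Tong et al. (2025, equations (4) and (6)) have the form

$$H_t=\sum_{j=1}^n w_{jt}X_jX_j^T,\qquad w_{jt}=\exp(-\theta_t^TX_j).\tag{1}$$

One run of their protocol evaluates (1) at two points: an initial estimate $\bar\theta$ from the lead site, and an estimate $\tilde\theta$ from another group of sites. We allow points $\theta_0,\dots,\theta_r$ and write

$$\theta_0=d_0e_0,\qquad \theta_t=\theta_0+d_te_t\quad(1\le t\le r),\qquad \Theta=(e_0,\dots,e_r),$$

with unit vectors $e_t$. If $\theta_0=0$, take $e_0$ orthogonal to the others. The receiver knows $n$, these points, and symmetric approximations $\widehat H_t$ of the $H_t$.

### 2.2 Naive method: A linear pencil

When $n\le p$, the records are eigenvectors of $H_1H_0^+$, where $+$ denotes the pseudoinverse. When $n>p$, the records are linearly dependent and this fails.

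One could instead choose a combination $\sum_t h_tH_t$ in which one patient has an unusually large weight. With $r$ fixed, however, a positive fraction of all patients have nearly the same weights as a typical patient. A linear combination can isolate this group, but does not separate its members.

### 2.3 Proposed method: A quadratic pencil

The proposed method isolates a group with one combination $K_0$ and separates its members with further matrices $K_1,\dots,K_{160}$. The number 160 is convenient and is not optimized.

Suppose for motivation that the records were orthogonal. Then the $K_t$ would commute, and the bottom eigenvector of $\sum_t(K_t-a_t)^2$ would be the patient whose weights are closest to $a$. This sum of squares is the quadratic composite operator studied by Cerjan et al. (2023). Here the matrices fail to commute by a constant amount, while the distances between neighboring weights tend to zero. The main task is to prove that the eigenvector still selects a single patient.

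Let $q=\lfloor r/2\rfloor$, $\rho_*=p^{-1/320}$ and $a^\circ=(1,0,\dots,0)\in\mathbb R^{161}$. Given a constant $L$, fix a finite set $\mathcal H\subset\mathbb R^q$, independent of $p$, with two properties:

- Every $h\in\mathcal H$ has $|h|\le 2L/\sqrt r$ and $h_q\ne0$.
- Whenever $\sqrt r/L\le|\psi|\le L\sqrt r$, some $h\in\mathcal H$ has $|h^T\psi-1|\le0.1$.

A sufficiently fine net of the vectors $\psi/|\psi|^2$ has these properties.

**Algorithm 1** (Reconstruction from Hessians)

1. Compute
$$\widehat\Delta_t=\frac1{pd_t}\Big(\widehat H_t-\frac{\operatorname{tr}\widehat H_t}{\operatorname{tr}\widehat H_0}\widehat H_0\Big),\qquad \widehat S_t=\widehat\Delta_{2t-1}-\widehat\Delta_{2t},\qquad \widehat Z=\frac{\widehat H_0\Theta}{\sqrt{np}}.$$
2. For each $h\in\mathcal H$, put $\widehat K_0=\sum_{t\le q}h_t\widehat S_t$ and $\widehat K_t=\widehat S_t/\sqrt r$ for $1\le t\le160$.
3. For each such $h$, and each $a$ in a grid of mesh $\rho_*^{12}$ with $|a-a^\circ|\le1/4$, form
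$$\widehat M(a)=\sum_{t=0}^{160}(\widehat K_t-a_t)^2+\widehat Z\widehat Z^T.$$
Accept its unit bottom eigenvector if $\lambda_2-\lambda_1\ge\rho_*^{10}$.
4. Return a maximal set of accepted vectors whose pairwise inner products are at most $1/2$ in absolute value.

The term $\widehat Z\widehat Z^T$ suppresses the few directions in which covariates and weights are dependent. It removes the need to know the site's covariance.

## 3. Theoretical Results

### 3.1 Assumptions

Fix $\kappa\ge1$.

**Assumption 1 (Design)** *The $X_j$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.*

The covariance may be specific to the site, so covariate shift is allowed.

**Assumption 2 (Evaluation points)** *The $\theta_t$ are deterministic or independent of the site's data. They satisfy $0\le d_0\le\kappa$ and $0<d_t\le\kappa$ for $t\ge1$. The eigenvalues of $\Theta^T\Theta$ lie in $[1/\kappa,\kappa]$.*

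The steps $d_t$ may tend to zero, as they do when the points estimate a common parameter. Independence holds when the points are computed from other sites, as under the site splitting of Tong et al. We condition on the points throughout.

**Assumption 3 (Accuracy)** *For every $t$, $\|\widehat H_t-H_t\|\le p^{0.95}\min_{s\ge1}d_s$.*

The errors may be adversarial. For steps of constant length, Assumption 3 allows independent Gaussian noise of size $p^{0.44}$ in each entry. The sampling fluctuation of an entry is of order $\sqrt n$.

### 3.2 Exact reconstruction at small sites

The first result is Jennrich's method combined with the block form of Prony's method. It does not use Assumptions 1–3.

**Proposition 1** *Suppose (1) is known exactly at $\theta_t=\theta_0+t\delta$ for $0\le t<2k$, where $\delta\ne0$ is independent of the data. If the $X_j$ are independent with Lebesgue densities and $n\le kp$, then almost surely one eigendecomposition recovers all of them.*

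Any two distinct points have this form with $k=1$.

**Corollary 2** *In DisC²o-HD, consider a non-lead site whose covariates have a density and which has at most $p$ treated patients. If $\bar\theta\ne\tilde\theta$, the lead site can almost surely compute the covariates and outcome of every treated patient there from the prescribed messages.*

The same holds for control patients when the protocol is run for the control mean.

### 3.3 Reconstruction up to order $rp$

**Theorem 3** *For every $\kappa\ge1$ and $\varepsilon\in(0,1/10)$ there are $L$ and $\alpha>0$, independent of $r$, with the following property. Suppose Assumptions 1–3 hold and*
$$p\le n\le\alpha^2rp.$$
*With probability tending to one, Algorithm 1 returns $m\ge(1-\varepsilon)n$ vectors $v_1,\dots,v_m$, and there are distinct patients $j_1,\dots,j_m$ such that*
$$\min_{\pm}\Big|v_k\pm\frac{X_{j_k}}{|X_{j_k}|}\Big|\le\varepsilon\qquad\text{for every }k.$$
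*The algorithm uses at most $C(r,\kappa,\varepsilon)\,p^{10}$ arithmetic operations.*

All lengths $|X_j|$ equal $(1+o_P(1))\sqrt{\operatorname{tr}\Sigma}$. The output therefore gives the records up to signs and one common scale.

### 3.4 Protection above order $rp$

We model finite precision by extremely small Gaussian errors.

**Theorem 4** *Suppose Assumptions 1 and 2 hold. Let the transcript $\mathcal T$ consist of the upper triangular entries of $H_0,\dots,H_r$, each with an independent $N(0,e^{-2\sqrt p})$ error, together with any other messages of total length $o(p^2)$ bits. There is $C=C(\kappa)$ such that, for $n\ge Crp$, the mutual information satisfies*
$$I(X_1;\mathcal T)\le C\,\frac{rp^2}{n}+o(p).$$
*Consequently, for fixed $\varepsilon\in(0,1)$, every list of at most $e^{\sqrt p}$ unit vectors computed from $\mathcal T$ satisfies*
$$\mathbb P\big(|v^TX_1|\ge\varepsilon|X_1|\text{ for some }v\text{ in the list}\big)\le\frac{Crp}{\varepsilon^2n}+o(1).$$

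The other messages can include all gradients in floating point. Theorems 3 and 4 place the computational and information-theoretic thresholds at the same order: each additional Hessian raises the required site size by order $p$.

## 4. Conclusion

In the model studied here, $r$ Hessians conceal typical records when $n$ is large compared with $rp$. When $n$ is small compared with $rp$, they disclose the records in polynomial time.

Several limits remain. The constants in Theorem 3 are poor, so it establishes the order of the threshold rather than a practical attack. Proposition 1, in contrast, needs only routine linear algebra. Theorem 3 does not cover exact recovery, non-Gaussian designs, or evaluation points that depend on the site's own data. Theorem 4 is not a differential privacy guarantee: it excludes neither membership inference nor the exposure of a small fraction of patients.

## Appendix A. Proofs and Technical Details

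### A.1 Main result

This section proves Theorem 3 from Lemmas 5–9 below. Constants $c,C$ depend only on $\kappa$ and $\varepsilon$, while $C_r$ may also depend on $r$. We choose $L$ by Lemma 7, then a small $\rho_0\le1/10$, and then a small $\alpha$. Since $r\ge\alpha^{-2}$, we may assume that $r$ is large.

**Step 1: Reduction.** Put
$$z_j=\Theta^TX_j,\quad \omega_j=w_{j0},\quad \tau=\frac{\operatorname{tr}\Sigma}{p},\quad u_j=\frac{X_j}{\sqrt{\operatorname{tr}\Sigma}},\quad b_t=\frac{\mathbb Ew_{jt}}{\mathbb E\omega_j},$$
$$\chi_{jt}=\tau\,\frac{w_{jt}-b_t\omega_j}{d_t},\qquad \psi_{jt}=\chi_{j,2t-1}-\chi_{j,2t}.$$
For $h\in\mathcal H$, define
$$\xi_j=\Big(h^T\psi_j,\frac{\psi_{j1}}{\sqrt r},\dots,\frac{\psi_{j,160}}{\sqrt r}\Big)\in\mathbb R^{161}.$$
For a set $J$ of patients, let
$$K_t^J=\sum_{j\in J}\xi_{jt}u_ju_j^T,\qquad Z^J=\frac1{\sqrt{np}}\sum_{j\in J}\omega_jX_jz_j^T.$$
Let $M(a)$ be the matrix of Algorithm 1 built from these, with $J$ the set of all patients.

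We first compare $\widehat M$ with $M$. Write $\Delta_t=\sum_j\chi_{jt}u_ju_j^T$ and $\widetilde\Delta_t=(\widehat H_t-b_t\widehat H_0)/(pd_t)$. Then
$$\|\widetilde\Delta_t-\Delta_t\|\le Cp^{-0.05},\qquad \widehat\Delta_t=\widetilde\Delta_t-\frac{\operatorname{tr}\widetilde\Delta_t}{\operatorname{tr}\widehat H_0}\widehat H_0 .$$
The $\chi_{jt}$ are centered and $\operatorname{Var}|u_j|^2\le C/p$, so $\operatorname{tr}\Delta_t=O_P(\sqrt p)$. All weights have bounded moments of every order by Lemma 7. Hence, with probability tending to one, $\operatorname{tr}\widehat H_0\ge cp^2$, and $\|\widehat H_0\|/p$, $\|\Delta_t\|$ and $\|\widehat Z\|$ are at most $p^{o(1)}$.

It follows that $\|\widehat\Delta_t-\Delta_t\|\le p^{-0.05+o(1)}$. Assumption 3 gives the same bound for the error in $\widehat Z$. Since $p^{-0.05}=\rho_*^{16}$, for bounded $a,a'$ we obtain
$$\|\widehat M(a)-M(a')\|\le\rho_*^{11}\quad\text{whenever } |a-a'|\le C\rho_*^{12}.\tag{2}$$

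Now condition on $z_1,\dots,z_n$, which fixes all weights, and assume properties (R1)–(R4) of Lemma 8. We have
$$X_j=Rz_j+g_j,\qquad R=\Sigma\Theta(\Theta^T\Sigma\Theta)^{-1},$$
where the $g_j$ are independent $N(0,\Sigma_\perp)$ and $\Sigma-\Sigma_\perp\succeq0$ has rank $r+1$. Each event used below fails with conditional probability at most $Ce^{-\sqrt p}$. Only polynomially many are used, so they hold together with probability tending to one.

**Step 2: Effective parameters.** For a set $J$ and parameters $(a,\lambda)$, define
$$Nv=\Big(\big((K^J_t-a_t)v\big)_{t=0}^{160},\ (Z^J)^Tv\Big),\qquad G=(N^TN-\lambda)^{-1},$$
$$\mathcal L=\begin{pmatrix}-\lambda&N^T\\N&-I\end{pmatrix},\qquad \mathcal G=\mathcal L^{-1}=\begin{pmatrix}G&GN^T\\NG&NGN^T-I\end{pmatrix}.$$
If $|\lambda|\le1$ and $N^TN-\lambda\succeq\sigma$ with $\sigma\in(0,1]$, then $\|NG^{1/2}\|^2\le1+1/\sigma$. Hence
$$\|\mathcal G\|\le C/\sigma.\tag{3}$$

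Index the $p\times p$ blocks of $\mathcal G$ by $s,t\in\{*,0,\dots,160\}$, with $\mathcal G_{**}=G$. Put $\operatorname{tr}_\Sigma A=\operatorname{tr}(A\Sigma)/\operatorname{tr}\Sigma$ and $\Gamma_{st}=\operatorname{tr}_\Sigma\mathcal G_{st}$. Define the *effective parameters* $(y,\ell,\Omega)$ and a function $F$ by
$$\Gamma^{-1}=\begin{pmatrix}-\ell&-y^T\\-y&-\Omega^{-1}\end{pmatrix},\qquad F(\xi)=(\xi-y)^T\Omega(\xi-y)-\ell.\tag{4}$$
When $J$ is empty, $(y,\ell,\Omega)=(a,\lambda,I)$. Denote the corresponding matrix $\Gamma^{-1}$ by $\Lambda(a,\lambda)$.

Fix a starting point $a^{(0)}$ with $|a^{(0)}-a^\circ|\le1/4$. Let $\mathcal G^\circ$ correspond to $J=\emptyset$ and parameters $(a^{(0)},0)$, and put $\Lambda_0=\Lambda(a^{(0)},0)$. Both $\Lambda_0$ and its inverse are bounded.

Suppose $|||\mathcal G-\mathcal G^\circ|||\le\eta$ for a small $\eta$. Then $\Gamma=\Lambda_0^{-1}+O(\eta)$, so (4) is well defined and $\Omega=I+O(\eta)$. When $(a,\lambda)$ varies, $d\mathcal G=-\mathcal G(d\mathcal L)\mathcal G$. The inequality $|\operatorname{tr}_\Sigma(AB)|\le C|||A|||\,|||B|||$ then gives $d\Gamma=-\Lambda_0^{-1}(d\Lambda)\Lambda_0^{-1}+O(\eta\|d\Lambda\|)$. Therefore
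$$d(\Gamma^{-1})=d\Lambda+O(\eta\|d\Lambda\|).\tag{5}$$
In words, $(y,\ell)$ follows a change in $(a,\lambda)$ up to relative error $C\eta$.

**Step 3: Induction over scales.** Let $\rho_k=2^{-k}\rho_0$, and let $k_*$ be the first index with $\rho_k\le\rho_*$. We insert patients in shells that approach the effective center $y$. There are two versions of the construction.

- In the *fixed version*, $a=a^{(0)}$ is a grid point and only $\lambda$ is adjusted. The *defect* is $|\ell|$.
- In the *targeted version*, $a^{(0)}=\xi_i$ for a patient $i$, and both $a$ and $\lambda$ are adjusted. The *defect* is $|\ell|+|y-\xi_i|$.

At stage $k$, let $I_k$ be the patients not yet inserted and $J_k$ the rest. Start with $I_0=\{j:|\xi_j-a^{(0)}|\le\rho_0\}$ and $\lambda=0$. Write $y_k$ for the effective center at stage $k$. We maintain
$$N^TN-\lambda\succeq\sigma_k:=\frac{\rho_k^2}{10},\qquad |||\mathcal G-\mathcal G^\circ|||\le2\rho_0-\rho_k,\qquad \text{defect}\le\rho_k^{12}.\tag{6}$$
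For small $\alpha$, Lemma 6 gives (6) at $k=0$, together with $|y_0-a^{(0)}|\le\rho_0^{12}$.

Given stage $k$, set
$$I_{k+1}=\{j\in I_k:|\xi_j-y_k|\le\rho_{k+1}\}.$$
Every choice so far has used only the $g_j$ with $j\in J_k$. Conditionally on these, the remaining $g_j$ are still independent Gaussian vectors. Also $|I_k|\le\rho_k^{80}p/r$ by (R2). We make three changes.

*(a) Insert the shell $I=I_k\setminus I_{k+1}$ into the matrices $K_t$.* Its members have $F(\xi_j)\ge\rho_k^2/5$. In Lemma 5 we therefore have $\mathcal F\succeq\rho_k^2/6$, and (9) gives $N'^TN'-\lambda\succeq\sigma_k/2=2\sigma_{k+1}$. The change in $\mathcal L$, and hence in $\mathcal G$, has rank at most $2|I|$. By (3), the change in $\mathcal G$ has $|||\cdot|||$ norm at most $C\rho_k^{-2}\sqrt{|I|/p}\le C\rho_k^{38}$.

*(b) Insert the shell into $Z$.* By Lemma 9(i), this changes $\mathcal L$ by at most $C\rho_k^{20}$ in operator norm. By (3) and a Neumann series, it changes $\mathcal G$ by at most $C\rho_k^{16}$. The defect is now at most $2\rho_k^{12}$.

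*(c) Adjust the parameters.* Replace $\lambda$ by $\lambda-\ell$. In the targeted version, also replace $a$ by $a-(y-\xi_i)$. Along this segment $\mathcal G$ changes by at most $C\rho_k^8$ in operator norm. By (5), the new defect is at most $C\rho_0\rho_k^{12}\le\rho_{k+1}^{12}$.

During (b) and (c), $\mathcal L$ remains invertible, so $G$ remains positive definite. Its norm is at most $1/(2\sigma_{k+1})+C\rho_k^8\le1/\sigma_{k+1}$. The total change of $\mathcal G$ in $|||\cdot|||$ norm is at most $C\rho_k^8\le\rho_{k+1}$. This proves (6) at stage $k+1$.

Each of $a,\lambda,y$ moves by at most $C\rho_k^{12}$ in this step. In particular,
$$|y_k-y_{k_*}|\le C\rho_k^{12},\tag{7}$$
and the bounds $|\lambda|\le1/2$ and $|y_k-a^\circ|\le1/2$ hold throughout.

At stage $k_*$, insert all remaining patients into the $K_t$, and put $M'=N'^TN'$. Only their contribution to $Z$ is missing, so $\|M'-M(a)\|\le p^{o(1)}\rho_*^{20}$. Let $\mathcal F$ and $\Phi$ be the matrices of Lemma 5 for this last insertion, and let $\Phi_j$ be the column of $\Phi$ for patient $j$. Since $\mathcal F\succeq-C\rho_*^{12}$, identity (8) gives
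$$\lambda_1(M')\ge\lambda-C\rho_*^{12}.$$

**Step 4: Every good patient is found.** Take $i$ and $h$ as in (R4), and use the targeted version. The defect bound shows that $i\in I_{k_*}$. We have $|F(\xi_i)|\le C\rho_*^{12}$, while $F(\xi_j)\ge\rho_*^8/2$ for $j\ne i$.

By (8), the Rayleigh quotient of $\Phi_i$ is at most $\lambda+C\rho_*^{12}$. By (9), every vector orthogonal to $u_i$ has Rayleigh quotient at least $\lambda+c\rho_*^8$. Hence $\lambda_2(M')-\lambda_1(M')\ge c\rho_*^8$, and the bottom eigenvector of $M'$ is within $C\rho_*^2$ of $\pm\Phi_i/|\Phi_i|$.

By (2) and the Davis–Kahan inequality, the grid point nearest to the final $a$ is accepted. Its eigenvector is within $C\rho_0+o(1)\le\varepsilon$ of $\pm X_i/|X_i|$.

**Step 5: Every accepted vector is a patient.** Take a grid point and use the fixed version. By (R3), some $\xi_j$ is within $\rho_*^{3/2}$ of $y_{k_*}$. By (7), this patient belongs to $I_{k_*}$. Testing with $\Phi_j$ gives $\lambda_1(M')\le\lambda+C\rho_*^3$. Thus $|\lambda_1(M')-\lambda|\le\sigma_{k_*}/2$.

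We claim that Lemma 5 applies to the last insertion at every $\lambda'$ with $|\lambda'-\lambda|\le\sigma_{k_*}/2$. Its positivity hypothesis follows from (6). Let $\mathcal G'$ be the resolvent at $\lambda'$ before the insertion, and let $\Pi$ project onto the first block. Then $\mathcal G'-\mathcal G=(\lambda'-\lambda)\mathcal G'\Pi\mathcal G$. Writing $\mathcal G=(\mathcal G-\mathcal G^\circ)+\mathcal G^\circ$ and using (3),
$$|||\mathcal G'-\mathcal G|||\le C|||\mathcal G-\mathcal G^\circ|||+C\sigma_{k_*}|||\mathcal G'|||.$$
It follows that $|||\mathcal G'-\mathcal G^\circ|||\le C\rho_0$. The concentration bounds in the proof of Lemma 5 hold on a grid of $\lambda'$ of mesh $1/p$. They extend to the whole interval because the matrices involved are $C\rho_*^{-6}$-Lipschitz in $\lambda'$. This proves the claim.

Now take $\lambda'=\lambda_1(M')$, and let $F,\mathcal F,\Phi$ refer to this value. The form in (8) is nonnegative, so $\mathcal F\succeq0$. The bottom eigenvector therefore equals $\Phi x$ for some $x\ne0$ with $\mathcal Fx=0$.

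Suppose the grid point is accepted. By (2), $\lambda_2(M')-\lambda_1(M')\ge\rho_*^{10}/2$. If two patients in $I_{k_*}$ had $F(\xi_j)\le\rho_*^{10}/8$, their columns of $\Phi$ would span a plane with Rayleigh quotients at most $\lambda'+\rho_*^{10}/4$. This contradicts the gap.

So all but at most one patient in $I_{k_*}$ have $F(\xi_j)>\rho_*^{10}/8$. Since $|\operatorname{diag}(F(\xi_j))x|\le C\rho_*^{18}|x|$, the part of $x$ outside one coordinate has norm at most $C\rho_*^8|x|$. By Lemma 5, (2) and Davis–Kahan, the accepted vector is within $C\rho_0+o(1)\le\varepsilon$ of a normalized record, up to sign.

**Step 6: Output and cost.** Distinct normalized records have inner products $o_P(1)$, uniformly over pairs. The last step of Algorithm 1 therefore keeps exactly one vector for each patient found. There are at most $C_r\rho_*^{-12\cdot161}\le C_rp^{6.1}$ pairs $(h,a)$. Each requires an eigendecomposition to accuracy $1/p$, at cost $p^{3+o(1)}$. Removing duplicates costs less. ∎

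### A.2 Insertion lemma

For a set $I$ of patients, let $U=(u_j)_{j\in I}$, $D_t=\operatorname{diag}(\xi_{jt})_{j\in I}$ and $Wx=((UD_tx)_t,0)$. Inserting $I$ into the $K_t$ replaces $N$ by $N'=N+WU^T$.

**Lemma 5** *Let $\rho\in[\rho_*/2,\rho_0]$ and $|\lambda|\le1$. Suppose $N^TN-\lambda\succeq\sigma\ge\rho^2/20$ and $|||\mathcal G-\mathcal G^\circ|||\le\eta$, where $\eta$ is below a small constant. Suppose $|I|\le\rho^{80}p/r$, that $|\xi_j|\le2$ on $I$, and that $(g_j)_{j\in I}$ is independent of $(N,\lambda)$. With probability at least $1-Ce^{-\sqrt p}$, there are matrices $\mathcal F,\Phi$ satisfying*
$$U^T\Phi=I,\qquad\|\mathcal F-\operatorname{diag}(F(\xi_j))\|\le C\rho^{18},\qquad\|\Phi-U\|\le C(\eta+\rho^8),$$
*such that for all $v$, with $x=U^Tv$,*
$$|N'v|^2-\lambda|v|^2=x^T\mathcal Fx+(v-\Phi x)^TG^{-1}(v-\Phi x).\tag{8}$$
*In particular, if $x^T\mathcal Fx\ge f|x|^2$ with $f\ge0$, then*
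$$|N'v|^2-\lambda|v|^2\ge\min(f/3,\sigma/2)\,|v|^2.\tag{9}$$

**Proof** For fixed $x$, minimize the strictly convex function $|Nv+Wx|^2-\lambda|v|^2$ subject to $U^Tv=x$. With $B=I+U^TGN^TW$, completing the square gives (8) for
$$\Phi=GU(U^TGU)^{-1}B-GN^TW,\qquad \mathcal F=B^T(U^TGU)^{-1}B-\sum_{s,t\ge0}D_sU^T\mathcal G_{st}UD_t.$$
Here $GN^TW=\sum_t\mathcal G_{*t}UD_t$.

Lemma 9(i) with $\nu=\rho^{20}$, together with (3), gives $U^TU=I+O(\rho^{20})$ and $U^T\mathcal G_{st}U=\Gamma_{st}I+O(\rho^{18})$. The entries of $\Gamma$ are bounded and $\Gamma_{**}\ge c$. So, up to an error $O(\rho^{18})$ in operator norm, $\mathcal F$ is diagonal with entries
$$\frac{(1+\sum_t\Gamma_{*t}\xi_{jt})^2}{\Gamma_{**}}-\sum_{s,t\ge0}\Gamma_{st}\xi_{js}\xi_{jt}.$$
Inverting (4), the blocks of $\Gamma$ are $\gamma=(y^T\Omega y-\ell)^{-1}$, $-\gamma\Omega y$ and $\gamma\Omega yy^T\Omega-\Omega$. Substitution shows that the displayed entry equals $F(\xi_j)$.

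Next apply Lemma 9(i) to $A^TA$, where $A=\mathcal G_{st}-\mathcal G^\circ_{st}$. This gives $\|AU\|\le C(\eta+\rho^8)$. The blocks $\mathcal G^\circ_{st}$ are scalar. Thus, up to errors of this size, $GU$ is a scalar multiple of $U$, and $GN^TW=UB^\circ$ for a bounded diagonal matrix $B^\circ$. Hence
$$\Phi=U(I+B^\circ)-UB^\circ+O(\eta+\rho^8)=U+O(\eta+\rho^8).$$
Finally, $\|\Phi\|^2\le3/2$ gives $|v|^2\le3|x|^2+2|v-\Phi x|^2$, which proves (9). ∎

### A.3 Initial step

**Lemma 6** *For $J=J_0$, $a=a^{(0)}$ and $\lambda=0$, with probability at least $1-Ce^{-\sqrt p}$,*
$$\min_{|v|=1}|Nv|\ge\rho_0-C\sqrt\alpha,\qquad|||\mathcal G-\mathcal G^\circ|||\le C\sqrt\alpha/\rho_0^2.$$

**Proof** Let $s=\sqrt{n/p}\le\alpha\sqrt r$, and let $P$ project onto the range of $R$. The singular values of $R$ lie in $[c,C]$. Call patient $j$ *light* if $|\xi_j|\le\sqrt\alpha$, and *heavy* otherwise. All light patients lie in $J_0$.

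*Light patients.* By (R1) and Cauchy–Schwarz, $\sum_j|\xi_j|^2\le C\alpha^2p$ and $|\sum_{\rm light}\xi_j|\le C\alpha p$. Expand $B_t=\sum_{\rm light}\xi_{jt}u_ju_j^T$ using $X_j=Rz_j+g_j$.

- The part quadratic in $g_j$ has norm at most $C\sqrt\alpha$, by Lemma 9(ii).
- The cross terms have norm at most $C\alpha$. This follows from Lemma 9(iii) and $\sup_{|e|=1}\sum_j|\xi_j|^2(e^Tz_j)^2\le Cn/r$.
- The part quadratic in $Rz_j$ is supported on the range of $P$ and has norm at most $Cn/(p\sqrt r)\le C\alpha s$.

Hence $|B_tv|\le C\sqrt\alpha+C\alpha s|Pv|$ for unit $v$.

*The penalty.* Summed over all patients, $Z$ equals $sR\,(n^{-1}\sum_j\omega_jz_jz_j^T)$ plus a matrix of norm at most $C$, by Lemma 9(iii). Removing $I_0$ changes it by at most $C$, by Lemma 9(i). So (R1) gives
$$|(Z^{J_0})^Tv|\ge cs|Pv|-C.$$
It suffices to consider unit vectors with $|Nv|\le1$. For these, $s|Pv|\le C$, and therefore $|B_tv|\le C\sqrt\alpha$.

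*Heavy patients.* Let $U,D_t$ refer to the heavy patients in $J_0$. There are at most $Cp/r^3$ of them, so Lemma 9(i) gives $\|U^TU-I\|\le Cr^{-1/2}\le C\alpha$. Write $v=Ux'+v_\perp$ with $U^Tv_\perp=0$, and put $x=U^Tv$. Then $|x-x'|\le C\alpha$ and
$$\sum_t|(UD_tU^T-a_t)v|^2=\sum_t|U(D_tx-a_tx')|^2+|a|^2|v_\perp|^2.$$
Since $|\xi_j-a|>\rho_0$ on $J_0$ and $|a|\ge3/4$, the square root of the right side is at least $\rho_0-C\alpha$. Adding the light patients proves the first claim.

For the second claim, the finite-rank terms above have $|||\cdot|||$ norm $o(1)$, and $|||UD_tU^T|||\le C\alpha$. Thus $|||\mathcal L-\mathcal L^\circ|||\le C\sqrt\alpha$, where $\mathcal L^\circ=(\mathcal G^\circ)^{-1}$. Now use $\mathcal G-\mathcal G^\circ=\mathcal G(\mathcal L^\circ-\mathcal L)\mathcal G^\circ$ and (3). ∎

### A.4 Distribution of the weights

The patient index is dropped in the next lemma.

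**Lemma 7** *Under Assumptions 1 and 2, the following hold. Constants depend only on $\kappa$, and on $k$ where indicated.*

*(i) $\mathbb E\chi=0$ and $\|v^T\chi\|_{L^k}\le C_k|v|$ for $k\ge2$. Also $\|v_0\omega+v^T\chi\|_{L^2}\ge c|(v_0,v)|$.*

*(ii) Any set of at most 160 coordinates of $\psi$ has joint density at most $C$. On each fixed ball, the density of $\psi$ has a positive lower bound depending only on $\kappa$, $r$ and the ball.*

*(iii) $\mathbb P(|\psi|\notin[\sqrt r/L,L\sqrt r])\le C/L$.*

We fix $L$ so that the last bound is at most $\varepsilon/4$.

**Proof** (i) Write $v^T\chi=\tau\omega Q$, where $Q=\sum_tv_t(f_t-b_t)/d_t$ and $f_t=e^{-d_tz_t}$. Let $\mathbb E_s$ denote expectation under $N(-s\Sigma\theta_0,\Sigma)$, which is the law of $X$ tilted by $\omega^s$. By the definition of $b_t$, $\mathbb E_1Q=0$.

We have $\nabla Q=-\sum_tv_tf_te_t$, so $|\nabla Q|^2\le\kappa\sum_tv_t^2f_t^2$. Minkowski's inequality gives $(\mathbb E_s|\nabla Q|^k)^{1/k}\le C_k|v|$ for $0\le s\le k$. Integrating the derivative in $s$ gives $|\mathbb E_kQ|\le C_k|v|$. The Gaussian inequality $\|Q-\mathbb EQ\|_{L^k}\le C_k\|\nabla Q\|_{L^k}$ (Pisier, 1986), applied under $\mathbb E_k$, proves the upper bound because $\mathbb E\omega^k\le C_k$.

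For the lower bound, use $\mathbb E\omega^2\ge1$, project $Q$ onto linear functions, and note that $\mathbb E_2f_t\ge c$. This gives
$$\mathbb E(v_0\omega+v^T\chi)^2\ge\tau^2\operatorname{Var}_2Q\ge c|\mathbb E_2\nabla Q|^2\ge c|v|^2.$$
The left side is also at least $(v_0\mathbb E\omega)^2\ge v_0^2$.

(ii) Fix $z_0$ and the relevant even coordinates of $z$, and change variables from $z_{2t-1}$ to $\psi_t$. The derivative has absolute value $\tau\omega f_{2t-1}$. For at most 160 coordinates of $\psi$, the Gaussian density of the variables involved, divided by the Jacobian, is at most $C\exp(-c|z|^2)$. Integrating over the fixed variables gives the upper bound.

For the lower bound, restrict to $|z_0|\le1$ and $z_{2t}\in[-A-1,-A]$ with $A$ large. We have $|b_t-1|\le Cd_t$, and
$$|z|\le(e^{-dz}-1)/d\le|z|e^{\kappa|z|}\qquad(z\le0,\ 0<d\le\kappa).$$
Prescribing $\psi$ in a fixed ball therefore prescribes a bounded nonnegative value of $(f_{2t-1}-1)/d_{2t-1}$. This equation has a bounded solution $z_{2t-1}$. At these points the Gaussian density is bounded below and the Jacobian is bounded above.

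(iii) The upper tail follows from (i) and Markov's inequality. If $|\psi|<\sqrt r/L$, at least half of the coordinates have size at most $C/L$. By (ii), each does so with probability at most $C/L$. Apply Markov's inequality to their number. ∎

**Lemma 8** *With probability tending to one, (R1)–(R3) hold for every $h\in\mathcal H$, and (R4) holds.*

*(R1) At most $Cn/r^4$ patients have $|\xi_j|>\sqrt\alpha$. Moreover,*
$$\sup_{|e|=1}\sum_j(1+\omega_j)^4(e^Tz_j)^4\le Cn,\quad\sum_j\omega_jz_jz_j^T\succeq cn,\quad\sum_j|\xi_j|^4\le\frac{Cn}{r^2},\quad\Big|\sum_j\xi_j\Big|\le p^{2/3}.$$

*(R2) For $|y-a^\circ|\le1/2$ and $k\le k_*$, at most $\rho_k^{80}p/r$ of the $\xi_j$ lie within $\rho_k$ of $y$.*

*(R3) Every such $y$ is within $\rho_*^{3/2}$ of some $\xi_j$.*

*(R4) At least $(1-\varepsilon)n$ patients are good. Patient $i$ is called good if, for some $h\in\mathcal H$, $|\xi_i-a^\circ|\le1/5$ and $|\xi_j-\xi_i|\ge\rho_*^4$ for all $j\ne i$.*

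**Proof** Lemma 7 gives $\mathbb E|\xi|^k\le C_kr^{-k/2}$. Taking $k=16$ and using $\alpha\ge r^{-1/2}$ shows that $\mathbb P(|\xi|>\sqrt\alpha)\le Cr^{-4}$. Tilting by $\omega$ shows that $\mathbb E\omega zz^T\succeq\Theta^T\Sigma\Theta$. Now (R1) follows from Chebyshev's inequality, applied entrywise to moment tensors of fixed dimension.

For (R2), a ball of radius $2\rho_k$ centered in the stated region avoids $\{|\xi|<1/4\}$. The moment bound with $k=172$ and Lemma 7(ii) bound its probability by
$$\min(Cr^{-86},\,Cr^{80}\rho_k^{160})\le Cr^{-3}\rho_k^{80}.$$
For large $r$, its expected count is at most half of $\rho_k^{80}p/r$, a quantity of order at least $p^{3/4}/r$. Apply Chernoff's inequality and a union bound over a $\rho_k$-net of centers.

For (R3), the map $\psi\mapsto\xi$ is onto because $h_q\ne0$ and $q>160$. By Lemma 7(ii), the density of $\xi$ is bounded below on the region concerned. A ball of radius $\rho_*^{3/2}/2$ thus has expected count at least $p^{0.24}$. Take a union bound over a net.

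For (R4), Lemma 7 shows that, with probability at least $1-\varepsilon/4-C/r$, both $|\psi_i|\in[\sqrt r/L,L\sqrt r]$ and $|(\psi_{i1},\dots,\psi_{i,160})|\le\sqrt r/10$. Then some $h$ gives $|\xi_i-a^\circ|\le1/5$. Another patient lies within $\rho_*^4$ in the last 160 coordinates with probability at most $C_rn\rho_*^{640}=O(1/p)$. Chebyshev's and Markov's inequalities complete the proof. ∎

### A.5 Concentration results

**Lemma 9** *Condition on the $z_j$ and assume (R1). Each statement below holds with probability at least $1-Ce^{-\sqrt p}$.*

*(i) For fixed $A\in\mathbb R^{p\times p}$, $\nu\in[p^{-1/10},1]$, and a fixed set $I$ with $|I|\le\nu^4p/r$,*
$$\|U^TAU-(\operatorname{tr}_\Sigma A)I\|\le C\nu\|A\|,\qquad\|Z^I\|\le C\nu.$$

*(ii) For fixed $x\in\mathbb R^n$, $\|\sum_jx_j(g_jg_j^T-\Sigma_\perp)\|\le C(\sqrt p\,|x|+p\|x\|_\infty)$.*

*(iii) For fixed $B\in\mathbb R^{n\times(r+1)}$, $\|(g_1,\dots,g_n)B\|\le C\sqrt p\,\|B\|$.*

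**Proof** We use the Hanson–Wright inequality: for a standard Gaussian vector $\zeta$,
$$\mathbb P\big(|\zeta^TA\zeta-\operatorname{tr}A|>C(\|A\|_F\sqrt t+\|A\|t)\big)\le2e^{-t}.$$
We also use $1/4$-nets of the unit sphere in $\mathbb R^m$ of size at most $9^m$ (Vershynin, 2018). Parts (ii) and (iii) follow by taking $t=Cp$.

For (i), let $G_I=(g_j)_{j\in I}$. Apply the inequality to $(G_Ix)^TA(G_Ix')$ over pairs of net points, with $t=C\nu^2p$. This gives
$$\|G_I^TAG_I-\operatorname{tr}(A\Sigma_\perp)I\|\le C\nu p\|A\|,\qquad\|G_I\|\le C\sqrt p.$$
By Cauchy–Schwarz and (R1), the matrices $(z_j)_{j\in I}$ and $(\omega_jz_j)_{j\in I}$ have squared norm at most $C\sqrt{|I|n}\le C\nu^2p$. Also $|\operatorname{tr}A(\Sigma-\Sigma_\perp)|\le Cr\|A\|$. Substituting $X_j=Rz_j+g_j$ and using $n\ge p$ proves both claims. ∎

### A.6 Proof of Theorem 4

Here constants depend only on $\kappa$. Let $\varphi_j\in\mathbb R^{r+1}$ be an invertible linear image of $(w_{j0},\dots,w_{jr})$ with $\mathbb E\varphi_j\varphi_j^T=I$. By Lemma 7(i), it exists and satisfies $\mathbb E(e^T\varphi_j)^4\le C$ for unit $e$.

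Apply a linear change of coordinates that makes $X_j$ standard Gaussian, with the weights depending only on its first $r+1$ coordinates. Denote the transformed vector by $\bar X_j$, and its remaining $p'=p-r-1$ coordinates by $\zeta_j$.

The inverses of these transformations have norm at most $C_r$. The transformed noise therefore has covariance at least $e^{-3\sqrt p}I$. By data processing, it suffices to consider
$$\mathcal Y=\sum_j\varphi_j\otimes\bar X_j\bar X_j^T+\text{noise},$$
with independent $N(0,e^{-3\sqrt p})$ noise on the $m=(r+1)p(p+1)/2$ distinct entries.

Let $A$ be the first $\lfloor n/2\rfloor$ patients, and let $\mathcal Y'$ omit their terms. Writing $\operatorname{ent}$ for differential entropy,
$$I(X_A;\mathcal Y)=\operatorname{ent}(\mathcal Y)-\operatorname{ent}(\mathcal Y').$$
Each entry of $\mathcal Y$ has variance at most $Cn$, so $\operatorname{ent}(\mathcal Y)\le(m/2)\log(Cn)$.

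For a lower bound on $\operatorname{ent}(\mathcal Y')$, expose the off-diagonal entries of the $\zeta$ blocks one column at a time. For column $b$, condition also on all $\varphi_j$ and all $\zeta_{j,<b}$. This column is then Gaussian in dimension $m_b=(r+1)(b-1)$, with covariance
$$e^{-3\sqrt p}I+\sum_{j\notin A}V_jV_j^T,\qquad V_j=\varphi_j\otimes\zeta_{j,<b}.$$
The $V_j$ are independent and isotropic. Conditioning on $\varphi_j$ and using Minkowski's inequality gives $\mathbb E(e^TV_j)^4\le C$ for unit $e$.

We use the following consequence of Oliveira (2016). For $n'$ independent copies of an isotropic vector in dimension $d$ with this fourth-moment bound, if $n'\ge C'd$, then $\sum_jV_jV_j^T\succeq n'/2$ with probability at least $1-2e^{-cn'}$. The constants depend only on the fourth-moment bound.

Using the noise variance on the exceptional event, the expected log determinant of the covariance is at least $m_b(\log n-C)$. Only $O(r^2p)$ entries lie outside these columns, and their conditional entropy is at least that of their noise. The chain rule gives
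$$I(X_A;\mathcal Y)\le Crp^2+C_rp(\sqrt p+\log n).$$
The other messages add $o(p^2)$. By independence and symmetry, $|A|\,I(X_1;\mathcal T)\le I(X_A;\mathcal T)$. Here the patient labels are taken in random order, so that $X_1$ is a typical record even if the other messages treat patients asymmetrically. This proves the first claim.

If $X_1$ were independent of $\mathcal T$, Gaussian concentration and a union bound would give the event in the second claim probability at most $3\exp(\sqrt p-c\varepsilon^2p)$. For any event $\mathcal E$ and laws $P,Q$, data processing gives
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\log2.$$
Apply this to the joint and product laws of $(X_1,\mathcal T)$. ∎

### A.7 Proofs of Proposition 1 and Corollary 2

Put $\mu_j=e^{-\delta^TX_j}$ and $v_j=(X_j,\mu_jX_j,\dots,\mu_j^{k-1}X_j)\in\mathbb R^{kp}$. The functions $x_ae^{-t\delta^Tx}$ are analytic and linearly independent. Hence $v_j$ avoids any fixed proper subspace almost surely, and $V=(v_1,\dots,v_n)$ has full column rank. Almost surely the $\mu_j$ are distinct and different from 1.

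The block matrices $A=(H_{s+t})_{0\le s,t<k}$ and $B=(H_{s+t+1})_{0\le s,t<k}$ satisfy
$$A=V\operatorname{diag}(\omega_j)V^T,\qquad B=V\operatorname{diag}(\omega_j\mu_j)V^T,\qquad BA^+=V\operatorname{diag}(\mu_j)V^+.$$
The nonzero eigenvalues of $BA^+$ are therefore the $\mu_j$. If $x$ is the first block of an eigenvector for $\mu_j$, then $X_j=-(\log\mu_j)\,x/(\delta^Tx)$.

For the corollary, take $k=1$, $\theta_0=\bar\theta$ and $\delta=\tilde\theta-\bar\theta$. The transmitted outcome gradient is a known multiple of
$$\sum_je^{-\tilde\theta^TX_j}(Y_j-X_j^T\bar\beta)X_j,$$
where $\bar\beta$ was broadcast by the lead site. The recovered $X_j$ are linearly independent, so this vector determines every $Y_j$. ∎

### A.8 Relation of the proof to earlier work

Lee and Schnelli (2016) showed that an extreme eigenvector of a deformed Wigner matrix can localize when few diagonal entries lie near the spectral edge. The quadratic pencil creates such a thinly populated edge around an arbitrary typical patient. Linearization and Schur complements are standard tools of random matrix theory, and induction over scales in localization problems goes back to Fröhlich and Spencer (1983). None of the theorems of these papers is used above.
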